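# Tensor Ring Completion with a Rank-Independent Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex model for tensor ring (TR) completion adds the nuclear norms of several balanced unfoldings. We ask whether this sum can need far fewer samples than its best term. Contrary to a common belief, it can. For every order $d\ge4$, all positive weights and all large $r\le\sqrt n$, we construct tensors of size $n\times\dots\times n$ and TR rank at most $r$ that the sum recovers exactly from $O(n^{\lceil d/2\rceil}\ln^{d+2}n)$ random entries. Every single term needs $\Omega(n^{\lceil d/2\rceil}r^2)$ entries. A gain of order $r$, up to logarithms, persists on an open set of TR factors. For $r\le n^{1/6}$ we also determine the sample complexity of every randomly oriented tensor ring up to logarithms. It is governed by the shortest subgradient of the objective.

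## 1. Introduction

Multi-dimensional data often have low rank along several unfoldings at once, and tensor completion uses this redundancy to fill in missing entries. The usual convex method minimizes a weighted sum of the nuclear norms of these unfoldings [1]. The hope is that several low-rank structures together require fewer samples than one.

The known theory is discouraging. Oymak et al. [2] and Mu et al. [3] proved lower bounds for combinations of norms, and Kliesch et al. [4] refined them and applied them to balanced unfoldings. These results are usually summarized by saying that a combination does no better, in order of magnitude, than its best member. The bounds, however, involve the effective rank $\|\mathbf X\|_*^2/\|\mathbf X\|_F^2$. Exact recovery by one nuclear norm is governed by the true rank, which may be much larger.

For the TR decomposition [5], a sum over circular unfoldings was proposed by Yu et al. [6] and by Huang et al. [7]. Put $N=n^{\lceil d/2\rceil}$. The guarantee stated in [7] asks for $O(Nr^2\ln^7N)$ entries, and the phase transition observed there follows the degrees of freedom of one unfolding. Robust and noisy variants are studied in [8, 9]. The optimal matrix completion bounds of [10, 11], applied to a single incoherent unfolding, already give $O(Nr^2\ln N)$. None of these results recovers a tensor from fewer entries than the degrees of freedom of its unfoldings.

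This paper shows that the unmodified model of [7] can do so by a polynomial factor. The mechanism is a cancellation: almost all of the sign matrix of each unfolding is removed by the free part of a subgradient of another unfolding. For $d=4$ and $r^2=n$, the sum succeeds with $O(n^2\ln^6n)$ entries and each of its two terms needs $\Omega(n^3)$. To our knowledge this is the first polynomial separation between a sum of nuclear norms and all of its terms. It is consistent with the theorems of [2, 3, 4], because our tensors are ill-conditioned, but it refutes their usual summary.

Several ingredients come from earlier work. Our lower bound is the argument of [2] with a different test vector. That the length of a subgradient can matter more than sparsity was observed for $\ell_1$-analysis by Genzel et al. [12]. Our dual certificate uses the golfing scheme of Gross [13] in the form of [14]. The quadratic weights in our construction are suggested by the degenerations of Strassen [15] and of Vrana and Christandl [16].

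Section 2 fixes notation, Section 3 states the results, and Section 4 proves the theorems. Section 5 works through a small example and Section 6 concludes. The lemmas are proved in the appendices.

## 2. Notations and Preliminaries

### 2.1. Notations

Throughout, $d\ge4$, $n\ge2$, $l=\lceil d/2\rceil$, $N=n^l$ and $[n]=\{1,\dots,n\}$. Tensors are real, of order $d$ and size $n\times\dots\times n$. We write $\circ$ for the outer product, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The orthogonal projection onto a subspace $\mathbb L$ is $\mathscr P_{\mathbb L}$, and $\mathscr I$ is the identity operator.

### 2.2. Tensor Ring Decomposition

A tensor has *TR rank at most $r$* if its entries are $\operatorname{tr}(\mathbf G^{(1)}_{j_1}\cdots\mathbf G^{(d)}_{j_d})$, where $\mathbf G^{(i)}_j$ is the $j$-th mode-2 slice of a factor $\mathcal G^{(i)}\in\mathbb R^{r\times n\times r}$. The summation index shared by factors $i-1$ and $i$, taken cyclically, is *bond $i$*. As in [7], we consider the (sub)critical range $r^2\le n$.

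For $i\in[l]$, *unfolding $i$* is the $N\times n^{d-l}$ matrix whose rows are indexed by modes $i,\dots,i+l-1$. Its nuclear and spectral norms are $\|\mathcal X\|_{*,i}$ and $\|\mathcal X\|_{2,i}$. Its *condition number* is the ratio of its largest to its smallest nonzero singular value. Any two modes $u<v$ lie on opposite sides of some unfolding: take $i=v$ if $v\le l$, and $i=\min(u,v-l)$ otherwise.

If unfolding $i$ of $\mathcal X$ has compact singular value decomposition (SVD) $\mathbf U\boldsymbol\Sigma\mathbf V^T$, then $\operatorname{sgn}_i\mathcal X$ is the tensor whose unfolding $i$ is $\mathbf U\mathbf V^T$. We write $\mathcal X\perp_i\mathcal Y$ if the $i$-th unfoldings have orthogonal column spaces and orthogonal row spaces.

A *random orientation* of a tensor is obtained by applying independent Haar orthogonal matrices to its $d$ modes. This analogue of the random orthogonal model [17] rules out spiky tensors. It preserves the TR rank and the singular values of all unfoldings.

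## 3. Main Result

Fix positive weights with $w_1+\dots+w_l=1$ and put $w=\min_iw_i$. The letter $C$ denotes constants that depend only on $d$ and $w$. Each entry of $\mathcal T$ is observed independently with probability $p=m/n^d\le1$, and $\mathscr P_\Omega$ keeps the observed entries. The model of [7] is

$$\min_{\mathcal X}\ f(\mathcal X):=\sum_{i=1}^lw_i\|\mathcal X\|_{*,i}\quad\text{s.t.}\quad\mathscr P_\Omega\mathcal X=\mathscr P_\Omega\mathcal T.\tag{1}$$

We call a tensor *completable from $m_0$ samples* if, whenever $m\ge m_0$, its random orientation is the unique solution of (1) with probability at least $1-N^{-3}$. The probability is over the orientation and the independent set $\Omega$.

The subdifferential of the objective is [18]

$$\partial f(\mathcal T)=\Big\{\sum_iw_i(\operatorname{sgn}_i\mathcal T+\mathcal W_i):\ \mathcal W_i\perp_i\mathcal T,\ \|\mathcal W_i\|_{2,i}\le1\Big\}.\tag{2}$$

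For $\mathcal T\neq0$ define

$$D(\mathcal T)=\min\{\|\mathcal S\|_F^2:\mathcal S\in\partial f(\mathcal T)\}.$$

This number does not depend on the orientation. Taking all $\mathcal W_i=0$ shows that $D(\mathcal T)\le r^2$ for TR rank at most $r$.

**Lemma 1 (Necessary number of samples).** *For every $\mathcal T\ne0$ we have $D(\mathcal T)\ge1$, and $\mathcal T$ solves (1) with probability at most $m/(ND(\mathcal T))$. If $f$ is replaced by the nuclear norm of one unfolding of rank $R$, this probability is at most $m/(NR)$.*

In two familiar situations the rank does control $D$. The second is the SVD-like model used in the analysis of [7].

**Lemma 2.**

*(a) If all unfoldings of $\mathcal T$ have rank at least $R$ and condition number at most $K$, then $D(\mathcal T)\ge R/K$.*

*(b) Let $\mathcal T$ have entries $\operatorname{tr}(\boldsymbol\Sigma_1\mathbf G^{(1)}_{j_1}\cdots\boldsymbol\Sigma_d\mathbf G^{(d)}_{j_d})$, where each factor has orthonormal mode-2 fibers and each $\boldsymbol\Sigma_i$ is a positive definite diagonal $r\times r$ matrix. Then $D(\mathcal T)\ge w^2r^2/4$.*

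Thus a large gain requires ill-conditioning, and decaying TR singular values $\boldsymbol\Sigma_i$ alone cannot produce it. For general factors the rank can disappear from the sample complexity.

**Theorem 1 (Rank-independent completion).** *Let $c\ge2$ and $r$ be integers with $Cc^4\le r\le\sqrt n$. There is a tensor of TR rank at most $r$ with the following properties.*

1. *All its unfoldings have the same rank $R\ge r^2/(4(c+1)^3)$, and condition number at most $n^{C\log_cr}$.*
2. *It is completable from $Cc^{14}N\ln^{d+2}n$ samples.*

With $c=2$, model (1) needs only $O(N\ln^{d+2}n)$ samples. By Lemma 1 this is optimal up to the logarithm, and each single term needs $\Omega(Nr^2)$ samples in every orientation.

With $c=\lceil r^\eta\rceil$ for a small fixed $\eta>0$, the condition numbers are polynomial in $n$. The gain is still $r^{2-17\eta}$ up to logarithms.

A polynomial gain does not require degenerate factors.

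**Theorem 2 (An open set of rings).** *There is an integer $r_0=r_0(d,w)$ such that the following holds for every positive multiple $r\le\sqrt n$ of $r_0$. On a nonempty open set of factors in $(\mathbb R^{r\times n\times r})^d$, all unfoldings of the resulting tensor have rank exactly $r^2$, and the tensor is completable from $CNr\ln^{d+2}n$ samples.*

The last theorem identifies the quantity that replaces the rank.

**Theorem 3 (Sample complexity of an individual ring).** *Every $\mathcal T\neq0$ of TR rank at most $r$ is completable from*

$$C\big(ND(\mathcal T)+nr^{2d-2}\big)\ln^{d+2}n$$

*samples. For $r\le n^{1/6}$, this matches Lemma 1 up to a factor $C\ln^{d+2}n$.*

## 4. Architecture of the Proof

### 4.1. Dual Certificate

Split the space $\mathbb R^n$ of each mode into at most three orthogonal *parts*. A *block* $\mathbb B$ is a tensor product of parts, one from each mode, so there are at most $3^d$ blocks. On every unfolding, $\mathscr P_{\mathbb B}$ acts by left and right multiplication with orthogonal projections. Hence it does not increase $\|\cdot\|_{2,i}$, and

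$$\operatorname{sgn}_i(\mathscr P_{\mathbb B}\Delta)\in\mathbb B,\qquad\langle\operatorname{sgn}_i(\mathscr P_{\mathbb B}\Delta),\Delta\rangle=\|\mathscr P_{\mathbb B}\Delta\|_{*,i}.\tag{3}$$

Given a sum $\mathbb L$ of blocks, put

$$g(\Delta)=\max_{\mathbb B\not\subset\mathbb L}\ \min_i\|\mathscr P_{\mathbb B}\Delta\|_{*,i},\qquad\delta=w(3n)^{-d},$$

where an empty maximum is zero.

**Lemma 3 (Dual certificate).** *Suppose that a tensor $\mathcal S$ satisfies*

$$f(\mathcal T+\Delta)-f(\mathcal T)\ge\langle\mathcal S,\Delta\rangle+\frac w2\,g(\Delta)-\delta\|\Delta\|_F\quad\text{for all }\Delta.\tag{4}$$

*Then $\mathcal T$ is completable from $CM\ln^{d+2}n$ samples, where $M=N(1+\|\mathcal S\|_F^2)+\dim\mathbb L$.*

**Proof of Theorem 3.** Split each mode into the span of the fibers of $\mathcal T$, which has dimension at most $r^2$, and its orthogonal complement. Let $\mathbb B_0$ be the block containing $\mathcal T$. Let $\mathbb L$ be the sum of the blocks that involve at most one complement. Then $\dim\mathbb L\le dnr^{2d-2}$.

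Write the shortest subgradient as $\mathcal S=\sum_iw_i\mathcal S_i$, where $\|\mathcal S_i\|_{2,i}\le1$ and $\langle\mathcal S_i,\mathcal T\rangle=\|\mathcal T\|_{*,i}$. These two conditions characterize the subgradients of $\|\cdot\|_{*,i}$ at $\mathcal T$. Projection onto $\mathbb B_0$ preserves them and does not lengthen $\mathcal S$, so we may assume that all $\mathcal S_i\in\mathbb B_0$.

Given $\Delta$, let $\mathbb B$ attain $g(\Delta)$. It involves the complements of two modes, and we choose an unfolding $i$ that separates them. Every tensor in $\mathbb B$ is then $\perp_i$ to every tensor in $\mathbb B_0$. Therefore $\mathcal S+w_i\operatorname{sgn}_i(\mathscr P_{\mathbb B}\Delta)\in\partial f(\mathcal T)$, and (3) gives (4).

Lemma 3 now yields the bound. If $r\le n^{1/6}$, then $nr^{2d-2}\le n^{(d+2)/3}\le N$. ∎

### 4.2. Rings with Cancelling Signs

We use one of two systems of words. Each consists of a finite subset $\Lambda$ of a cancellative monoid, an additive length $|\cdot|$, and two sets $A,B$ of $c$ *letters* of length one.

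- **System I.** $\Lambda$ consists of the words of length at most $L$ over the alphabet $A=B=[c]$. The product is concatenation.
- **System II.** $\Lambda=\{0,\dots,\tau-1\}^2\subset\mathbb Z_{\ge0}^2$. The product is addition and the length is the coordinate sum. Here $A=\{(1,0)\}$, $B=\{(0,1)\}$ and $c=1$.

In both systems, $\Lambda$ contains every factor of each of its elements. Each $s\in\Lambda$ has at most one factorization $s=ax$ with $a\in A$, and at most one factorization $s=xb$ with $b\in B$. Call $s$ a *root* if at least one of these does not exist. The number of roots is $\rho=1$ in System I and $\rho=2\tau-1$ in System II. Let $\varnothing$ be the neutral element, and put $\bar A=A\cup\{\varnothing\}$ and $\bar B=B\cup\{\varnothing\}$.

Let $h$ be the least positive integer with $2^{-h}\sqrt c\le w/2$, and put

$$\Gamma=[64]^h,\qquad k=|\Gamma|\le Cc^3,\qquad\kappa(\alpha,\beta)=2^{-\|\alpha-\beta\|_2^2}\quad(\alpha,\beta\in\Gamma).$$

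Assume that $k^2|\Lambda|\le n$ and $(c+1)k^2\le n$. For $0<\epsilon\le1$ define the fourth-order tensor

$$\begin{aligned}\mathcal T_\epsilon=\sum\ &\epsilon^{|x|+|axb|}\,\kappa(\alpha_1,\alpha_2)^{|a|}\,\kappa(\alpha_2,\alpha_3)\,\kappa(\alpha_3,\alpha_4)^{|b|}\\&\times\mathbf e_{a,\alpha_1\alpha_2}\circ\mathbf e_{x,\alpha_2\alpha_3}\circ\mathbf e_{b,\alpha_3\alpha_4}\circ\mathbf e_{axb,\alpha_4\alpha_1}.\end{aligned}\tag{5}$$

The sum is over $\alpha_1,\dots,\alpha_4\in\Gamma$ and over $a\in\bar A$, $x\in\Lambda$, $b\in\bar B$ with $axb\in\Lambda$. In each mode, distinct labels denote distinct standard basis vectors of $\mathbb R^n$. Coordinates without a label are *unused*.

The powers of $\epsilon$ push the signs of the two unfoldings onto different rows and columns. The weights $\kappa$ make each sign small in the other unfolding.

**Lemma 4 (Cancelling signs).** *Both unfoldings of $\mathcal T_\epsilon$ have rank $k^2|\Lambda|$. In System I their condition numbers are at most $n^C\epsilon^{-2L}$. There are tensors $\mathcal E_i=\mathcal F_i+\mathcal H_i$, $i=1,2$, independent of $\epsilon$, with the following properties.*

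1. $\|\operatorname{sgn}_i\mathcal T_\epsilon-\mathcal E_i\|_F\le n^C\epsilon$.
2. *Both $\mathcal E_i$ vanish on unused coordinates. Every nonzero entry of $\mathcal E_1$ has $b=\varnothing$, and has $a\ne\varnothing$ or $x$ a root. Every nonzero entry of $\mathcal E_2$ has $a=\varnothing$, and has $b\ne\varnothing$ or $x$ a root.*
3. *$\mathcal F_1\perp_2\mathcal E_2$, $\mathcal F_2\perp_1\mathcal E_1$ and $\|\mathcal H_i\|_F^2\le(c+1)\rho k^2$.*
4. *$\|\mathcal F_1\|_{2,2}\le w/2$ and $\|\mathcal F_2\|_{2,1}\le w/2$.*

For $d>4$, place the four modes of these tensors at positions $1,2,l+1,l+2$. In every other mode put the vector $\mathbf e_1$, and regard the other coordinates of that mode as unused. Up to ordering and zero rows and columns, unfoldings 1 and 2 are unchanged, and every unfolding $i\ge3$ is the transpose of unfolding 1. Accordingly we set $\mathcal E_i=\mathcal E_1$ for $i\ge3$.

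### 4.3. Proof of Theorems 1 and 2

We first show that any tensor $\mathcal T$ with

$$\max_i\|\operatorname{sgn}_i\mathcal T-\mathcal E_i\|_F<\delta/3\tag{6}$$

is completable from $C\rho c^{14}N\ln^{d+2}n$ samples. By Lemma 4, $\mathcal T_\epsilon$ satisfies (6) for $\epsilon=n^{-C}$ with $C$ large. We fix this $\epsilon$.

*Step 1: the cancellation.* Put

$$\mathcal W_2=-\frac{1-w_2}{w_2}\mathcal F_1,\qquad\mathcal W_i=-\frac{w_2}{1-w_2}\mathcal F_2\quad(i\ne2).$$

Both ratios are at most $1/w$. Lemma 4 gives $\mathcal W_i\perp_i\mathcal E_i$ and $\|\mathcal W_i\|_{2,i}\le1/2$. Moreover,

$$\mathcal S:=\sum_iw_i(\mathcal E_i+\mathcal W_i)=(1-w_2)\mathcal H_1+w_2\mathcal H_2,\qquad\|\mathcal S\|_F^2\le(c+1)\rho k^2.\tag{7}$$

*Step 2: the space $\mathbb L$.* Split the coordinates of the modes as follows.

- Modes $1$ and $l+1$: labels with $\varnothing$, labels with a letter, and unused coordinates.
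- Mode $2$: labels with $x$ a root, other labels, and unused coordinates.
- All other modes: used and unused coordinates.

Call a block *$i$-normal* if all its tensors are $\perp_i\mathcal E_i$. Let $\mathbb L$ be the sum of the blocks that are $i$-normal for no $i$.

A block with unused parts in two modes is $i$-normal for any unfolding $i$ that separates them. For $d\ge5$ we have $N\ge n^3$, so

$$\dim\mathbb L\le dn\cdot n^2(c+1)^2k^4\le d(c+1)^2k^4N.$$

For $d=4$, consider a block in $\mathbb L$ whose part in mode 1 is unused. Its other parts are used. By Lemma 4(2), it must have $b=\varnothing$, since otherwise it is 1-normal. It must then have $x$ a root, since otherwise it is 2-normal. Such blocks have total dimension at most $\rho k^4n^2$. The same bound holds when the part in mode 3 is unused. The remaining blocks have total dimension at most $(c+1)^2k^4n^2$.

Together with (7) and $k\le Cc^3$, this gives $M\le C\rho c^{14}N$ for every $d\ge4$.

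*Step 3: inequality (4).* Given $\Delta$, let $\mathbb B$ attain $g(\Delta)$, and choose $j$ such that $\mathbb B$ is $j$-normal. Put

$$\mathcal W'_j=\mathcal W_j+\tfrac12\operatorname{sgn}_j(\mathscr P_{\mathbb B}\Delta),\qquad\mathcal W_i'=\mathcal W_i\quad(i\ne j).$$

Then $\mathcal W'_i\perp_i\mathcal E_i$ and $\|\mathcal W_i'\|_{2,i}\le1$ for all $i$.

Let $\mathbf E$, $\mathbf E_0$ and $\mathbf W$ be the $i$-th unfoldings of $\operatorname{sgn}_i\mathcal T$, $\mathcal E_i$ and $\mathcal W_i'$. The matrix

$$\widetilde{\mathbf W}=(\mathbf I-\mathbf E\mathbf E^T)\,\mathbf W\,(\mathbf I-\mathbf E^T\mathbf E)$$

is admissible in (2). Since $\mathbf E_0^T\mathbf W=0$ and $\mathbf W\mathbf E_0^T=0$,

$$\|\mathbf W-\widetilde{\mathbf W}\|_F\le\|\mathbf E^T\mathbf W\|_F+\|\mathbf W\mathbf E^T\|_F\le2\|\mathbf E-\mathbf E_0\|_F.$$

By (6), the tensor $\mathcal S+\frac{w_j}2\operatorname{sgn}_j(\mathscr P_{\mathbb B}\Delta)$ is therefore within Frobenius distance $\delta$ of $\partial f(\mathcal T)$. The subgradient inequality and (3) give (4). Lemma 3 proves the claim.

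*Step 4: Theorem 1.* Use System I. Take $L\ge0$ maximal subject to

$$(c+1)k\big\lceil\sqrt{|\Lambda|}\,\big\rceil\le r.$$

This is possible because $r\ge Cc^4$. The size assumptions of Section 4.2 follow from $r^2\le n$.

Encode $x\in\Lambda$ injectively as a pair $(x',x'')$ of integers in $[\lceil\sqrt{|\Lambda|}\,\rceil]$. Let bonds $1,2,3,4$ carry, respectively,

$$(a,x',\alpha_1),\qquad(x',\alpha_2),\qquad(x'',\alpha_3),\qquad(b,x'',\alpha_4).$$

Each factor vanishes unless its label and its two bonds are consistent, and otherwise it equals its share of the weight in (5). The fourth factor reads $a$, $x$ and $b$ from its bonds, so it can require its own word to equal $axb$. For $d>4$, each extra factor has first slice $\mathbf I$ and all other slices zero. After padding with zeros, this shows that $\mathcal T_\epsilon$ has TR rank at most $r$.

Increasing $L$ by one multiplies $|\Lambda|$ by at most $c+1$. Maximality gives $r<2(c+1)^{3/2}k\sqrt{|\Lambda|}$, which is the stated bound on $R=k^2|\Lambda|$. Since $c^L\le r^2$, Lemma 4 bounds the condition numbers by $n^{C\log_cr}$. As $\rho=1$, Theorem 1 follows.

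*Step 5: Theorem 2.* Use System II with $r_0=2k$ and $\tau=r/k$. The size assumptions again follow from $r^2\le n$. Write $x=(x_1,x_2)$ and $axb=(y_1,y_2)$. Let bonds $1,2,3,4$ carry

$$(y_1,\alpha_1),\qquad(x_1,\alpha_2),\qquad(x_2,\alpha_3),\qquad(y_2,\alpha_4).$$

The first factor enforces $y_1=x_1+|a|$ and the third enforces $y_2=x_2+|b|$. With extra factors as in Step 4, this represents $\mathcal T_\epsilon$ with all bonds of size $r$. All unfoldings have rank $k^2\tau^2=r^2$.

No choice of factors gives a larger rank. Hence the ranks are constant, and the signs vary continuously, in a neighborhood of these factors. The strict inequality (6) holds on a smaller neighborhood. As $c=1$ and $\rho\le2r$, Theorem 2 follows. ∎

**Remark (Gaussian measurements).** For $m$ independent Gaussian measurements, all three theorems hold without the factor $\ln^{d+2}n$ and without random orientation.

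Indeed, by (4) every unit descent direction has $g(\Delta)\le2(\|\mathcal S\|_F+1)/w$. For a standard Gaussian tensor $\mathcal Z$,

$$\langle\mathcal Z,\Delta\rangle\le\|\mathscr P_{\mathbb L}\mathcal Z\|_F+3^dg(\Delta)\max_i\|\mathcal Z\|_{2,i},\qquad\mathbb E\|\mathcal Z\|_{2,i}\le2\sqrt N.$$

So the unit descent directions have Gaussian width $\omega\le C\sqrt M$. By [19, Corollary 3.3], recovery fails with probability at most $\exp(-\frac12(m/\sqrt{m+1}-\omega)^2)$ when $m\ge\omega^2+1$. Hence $m\ge CM$ suffices.

Lemma 1 also holds, with $\mathscr P_\Omega$ replaced in its proof by the projection onto the span of the measurements. The separation in Theorem 1 with $c=2$ is then $\Theta(N)$ against $\Omega(Nr^2)$.

## 5. A Worked Example

In place of numerical experiments, we give a case that can be checked by hand. Let $d=4$ and $w_1=w_2=1/2$. Use a one-letter alphabet in System I and omit the labels $\alpha_i$. The tensor becomes

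$$t_{axby}=\epsilon^{x+y}\,\mathbf 1_{\{y=a+x+b\}},\qquad a,b\in\{0,1\},\quad0\le x,y<R.$$

Both unfoldings have rank $R$. Write $\mathbf e_{a,x,b,y}$ for the standard basis tensors. As $\epsilon\to0$, the two signs tend to

$$\mathcal E_1=\mathbf e_{0,0,0,0}+\sum_{x=0}^{R-2}\mathbf e_{1,x,0,x+1},\qquad\mathcal E_2=\mathbf e_{0,0,0,0}+\sum_{x=0}^{R-2}\mathbf e_{0,x,1,x+1}.$$

In unfolding 2, the terms of $\mathcal E_1$ with $x\ge1$ form a partial permutation matrix on rows and columns where $\mathcal E_2$ vanishes. The same is true with 1 and 2 exchanged. These terms cancel as in Step 1, leaving

$$\mathbf e_{0,0,0,0}+\tfrac12(\mathbf e_{1,0,0,1}+\mathbf e_{0,0,1,1}).$$

The perturbation argument of Step 3 gives $\limsup_{\epsilon\to0}D(\mathcal T)\le3/2$ for every $R\ge2$. For either nuclear norm alone, the corresponding number is $R$.

## 6. Conclusion

The balanced TR model can recover a tensor exactly from polynomially fewer entries than the degrees of freedom of any of its unfoldings. For randomly oriented rings with $r\le n^{1/6}$, its sample complexity is $ND(\mathcal T)$ up to logarithms. The quantity $D(\mathcal T)$ has order $r^2$ for orthonormal factors, but it can be bounded even when all unfoldings have rank of order $r^2$.

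These results concern exact recovery from noiseless data, and our constants are large. We do not claim a gain for typical factors. We also do not know whether the factor $r$ in Theorem 2 can be removed.

## Appendix A. Proof of Lemma 1

Let $\mathcal S$ be the shortest subgradient. Since $f$ is a norm, $\langle\mathcal S,\mathcal T\rangle=f(\mathcal T)$. Hence

$$\sqrt{D(\mathcal T)}\ge f(\mathcal T)/\|\mathcal T\|_F\ge1.\tag{8}$$

If $\mathcal T$ solves (1), some $\mathcal Y\in\partial f(\mathcal T)$ satisfies $\mathscr P_\Omega\mathcal Y=\mathcal Y$. By (2), $\|\mathcal Y\|_F^2\le n^{d-l}$. As $\mathcal S$ is the point of the convex set $\partial f(\mathcal T)$ nearest to the origin,

$$D(\mathcal T)\le\langle\mathcal Y,\mathcal S\rangle=\langle\mathcal Y,\mathscr P_\Omega\mathcal S\rangle\le n^{(d-l)/2}\|\mathscr P_\Omega\mathcal S\|_F.$$

Now $\mathbb E\|\mathscr P_\Omega\mathcal S\|_F^2=pD(\mathcal T)$. By Markov's inequality, this event has probability at most $pn^{d-l}/D(\mathcal T)=m/(ND(\mathcal T))$.

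The argument allows zero weights. For a single nuclear norm, the shortest subgradient is the sign, whose squared norm is $R$. ∎

## Appendix B. Proof of Lemma 2

(a) If $\sigma$ is the largest singular value of unfolding $i$, then $\|\mathcal T\|_F^2\le\sigma\|\mathcal T\|_{*,i}$ and $\|\mathcal T\|_{*,i}\ge R\sigma/K$. Thus $\|\mathcal T\|_{*,i}^2/\|\mathcal T\|_F^2\ge R/K$ for every $i$. Apply (8).

(b) Rescale so that $\|\boldsymbol\Sigma_j\|_F=1$ for all $j$. Then $\|\mathcal T\|_F=1$. After an orthogonal change of basis in each mode,

$$\mathcal T=\sum_{\alpha\in[r]^d}\Big(\prod_j(\boldsymbol\Sigma_j)_{\alpha_j\alpha_j}\Big)\mathbf e_{\alpha_1\alpha_2}\circ\dots\circ\mathbf e_{\alpha_d\alpha_1}.$$

Unfolding $i$ is a direct sum of rank-one matrices indexed by the two bonds $(\alpha_i,\alpha_{i+l})$ that it cuts. For any tensor of this form, normalized or not,

$$\|\mathcal T\|_{*,i}=\operatorname{tr}\boldsymbol\Sigma_i\,\operatorname{tr}\boldsymbol\Sigma_{i+l}\prod_{j\ne i,\,i+l}\|\boldsymbol\Sigma_j\|_F.$$

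The tensor $\mathcal E=\operatorname{sgn}_2\mathcal T$ is obtained by replacing $\boldsymbol\Sigma_2$ and $\boldsymbol\Sigma_{l+2}$ with $\mathbf I$. No other unfolding cuts bond $2$ or bond $l+2$, so $\|\mathcal E\|_{*,i}=r\|\mathcal T\|_{*,i}$ for $i\ne2$. Also $\|\mathcal E\|_F=r$. By (2), the shortest subgradient satisfies

$$r\|\mathcal S\|_F\ge\langle\mathcal S,\mathcal E\rangle\ge w_2r^2-\sum_{i\ne2}w_i\|\mathcal E\|_{*,i}\ge w_2r^2-rf(\mathcal T).$$

Since $f(\mathcal T)\le\|\mathcal S\|_F$ by (8), we obtain $\|\mathcal S\|_F\ge w_2r/2$. ∎

## Appendix C. Proof of Lemma 3

Each event below fails with probability at most $n^{-C_0}$, where $C_0$ can be made as large as we wish by increasing the other constants. There are $O(n^d\ln n)$ events, so a union bound gives the required probability.

*Incoherence.* Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^n$. A $\lambda$-Lipschitz function of $\mathbf u$ deviates from its mean by more than $\lambda z/\sqrt n$ with probability at most $2e^{-c_0z^2}$, for an absolute $c_0>0$ [20, Theorem 5.1.4]. Thus $\|\mathbf A\mathbf u\|_2^2\le Cn^{-1}\ln n\,\|\mathbf A\|_F^2$ with high probability, for any fixed matrix $\mathbf A$.

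Apply this in one mode after another. For a fixed linear map $\Phi$ on tensors and independent uniform unit vectors $\mathbf u_j$, we get

$$\|\Phi(\mathbf u_1\circ\dots\circ\mathbf u_d)\|^2\le\mu n^{-d}\|\Phi\|_F^2,\qquad\mu=(C\ln n)^d\ge1.$$

Rotate $\mathcal T$, $\mathcal S$ and the blocks by the random orientation, keeping their names. Inequality (4) is unaffected. Apply the last estimate to $\langle\mathcal S,\cdot\rangle$ and to $\mathscr P_{\mathbb L}$, at each standard basis tensor $\mathbf e_\xi$. This gives

$$\|\mathcal S\|_\infty^2\le\mu n^{-d}\|\mathcal S\|_F^2,\qquad\nu:=\max_\xi\|\mathscr P_{\mathbb L}\mathbf e_\xi\|_F^2\le\mu n^{-d}\dim\mathbb L.\tag{9}$$

Fix an orientation for which (9) holds.

*Sampling estimates.* We may assume $1\le M\le m\le n^d$. In particular $\|\mathcal S\|_F\le n^{d/2}$ and $p\ge n^{-d}$.

Put $t_0=\lceil\log_2(n^d/\delta)\rceil=O(\ln n)$. Write $\Omega$ as a union of $t_0$ independent Bernoulli sets $\Omega_t$ with common rate $q\ge p/t_0$, and put $\mathscr R_t=q^{-1}\mathscr P_{\Omega_t}$. The assumption on $m$ gives

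$$q\ge C_1\mu Mn^{-d}\ln n,\tag{10}$$

with $C_1$ as large as we wish.

We use Bernstein's inequality [21, Theorem 1.6]. Let $\mathbf Z_j$ be independent centered $n_1\times n_2$ matrices of norm at most $\beta$. Suppose that $\sum\mathbb E\mathbf Z_j\mathbf Z_j^T$ and $\sum\mathbb E\mathbf Z_j^T\mathbf Z_j$ have norm at most $\sigma^2$. Then

$$\Pr\Big\{\Big\|\sum_j\mathbf Z_j\Big\|\ge z\Big\}\le(n_1+n_2)\exp\Big(-\frac{z^2}{2\sigma^2+2\beta z/3}\Big).$$

For a fixed tensor $\mathcal Z$, this and (9)–(10) yield

$$\|\mathscr P_{\mathbb L}(p^{-1}\mathscr P_\Omega-\mathscr I)\mathscr P_{\mathbb L}\|\le\tfrac12,\tag{11}$$

$$\|\mathscr P_{\mathbb L}(\mathscr R_t-\mathscr I)\mathcal Z\|_\infty\le\tfrac12\|\mathcal Z\|_\infty,\tag{12}$$

$$\max_i\|(\mathscr R_t-\mathscr I)\mathcal Z\|_{2,i}\le C\|\mathcal Z\|_\infty\Big(\sqrt{\frac{N\ln n}q}+\frac{\ln n}q\Big).\tag{13}$$

The parameters are as follows.

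- For (11), $\beta=\sigma^2=\nu/p$.
- For each entry in (12), $\beta=\nu\|\mathcal Z\|_\infty/q$ and $\sigma^2=\nu\|\mathcal Z\|_\infty^2/q$.
- For (13), $\beta=\|\mathcal Z\|_\infty/q$ and $\sigma^2=N\|\mathcal Z\|_\infty^2/q$.

*Golfing.* Define

$$\mathcal Z_0=\mathcal S,\qquad\mathcal Z_t=\mathscr P_{\mathbb L}(\mathscr I-\mathscr R_t)\mathcal Z_{t-1},\qquad\mathcal Y=\sum_{t=1}^{t_0}\mathscr R_t\mathcal Z_{t-1}.$$

The tensor $\mathcal Y$ is supported on $\Omega$. Since $\mathcal Z_{t-1}$ is independent of $\Omega_t$, (12) gives $\|\mathcal Z_t\|_\infty\le2^{-t}\|\mathcal S\|_\infty$. By telescoping,

$$\|\mathscr P_{\mathbb L}(\mathcal S-\mathcal Y)\|_F=\|\mathcal Z_{t_0}\|_F\le n^d2^{-t_0}\le\delta.\tag{14}$$

For a block $\mathbb B\not\subset\mathbb L$ we have $\mathscr P_{\mathbb B}(\mathcal Y-\mathcal S)=\mathscr P_{\mathbb B}\sum_t(\mathscr R_t-\mathscr I)\mathcal Z_{t-1}$. Note that $M\ge N\|\mathcal S\|_F^2$ and $M\ge n^{d/2}\|\mathcal S\|_F$. Hence (9), (10) and (13) give, for large $C_1$,

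$$\max_i\|\mathscr P_{\mathbb B}(\mathcal Y-\mathcal S)\|_{2,i}\le2C(C_1^{-1/2}+C_1^{-1})\le\frac{w}{4\cdot3^d}.\tag{15}$$

*Uniqueness.* Let $\Delta\ne0$ satisfy $\mathscr P_\Omega\Delta=0$. By (11),

$$\frac p2\|\mathscr P_{\mathbb L}\Delta\|_F^2\le\|\mathscr P_\Omega\mathscr P_{\mathbb L}\Delta\|_F^2\le\|\Delta-\mathscr P_{\mathbb L}\Delta\|_F^2\le3^dg(\Delta)^2.$$

Thus $\|\Delta\|_F\le2(3n)^{d/2}g(\Delta)$, and in particular $g(\Delta)>0$. Since $\langle\mathcal Y,\Delta\rangle=0$, (14) and (15) imply

$$\langle\mathcal S,\Delta\rangle\ge-\delta\|\Delta\|_F-\frac w4g(\Delta).$$

Insert this into (4) and use $(3n)^{d/2}\ge36$. We obtain

$$f(\mathcal T+\Delta)-f(\mathcal T)\ge\frac w4g(\Delta)-2\delta\|\Delta\|_F\ge\Big(\frac w4-\frac w9\Big)g(\Delta)>0.\qquad∎$$

## Appendix D. Proof of Lemma 4

We treat unfolding 1 and $\mathcal E_1$. The argument for unfolding 2 and $\mathcal E_2$ is its mirror image. It exchanges modes 1 and 3, left and right multiplication, $\alpha_1$ and $\alpha_4$, and $\alpha_2$ and $\alpha_3$.

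*The SVD.* Grouping (5) by $s=ax$, $\alpha_1$ and $\alpha_3$ writes unfolding 1 as $\sum\mathbf u_{s\alpha_1\alpha_3}\mathbf v_{s\alpha_1\alpha_3}^T$, where

$$\mathbf u_{s\alpha_1\alpha_3}=\sum_{a\in\bar A,\ ax=s}\ \sum_{\alpha_2}\epsilon^{|x|}\kappa(\alpha_1,\alpha_2)^{|a|}\kappa(\alpha_2,\alpha_3)\,\mathbf e_{a,\alpha_1\alpha_2}\otimes\mathbf e_{x,\alpha_2\alpha_3},$$

$$\mathbf v_{s\alpha_1\alpha_3}=\sum_{b\in\bar B,\ sb\in\Lambda}\ \sum_{\alpha_4}\epsilon^{|sb|}\kappa(\alpha_3,\alpha_4)^{|b|}\,\mathbf e_{b,\alpha_3\alpha_4}\otimes\mathbf e_{sb,\alpha_4\alpha_1}.$$

All these vectors are nonzero. A row label determines $(s,\alpha_1,\alpha_3)$, and by cancellation so does a column label. Hence the $\mathbf u$'s have disjoint supports, as do the $\mathbf v$'s. Normalizing them gives an SVD, and the rank is $k^2|\Lambda|$.

Put $\kappa_0=\min\kappa=2^{-63^2h}$. Since $64^h\le n$, we have $\kappa_0\ge n^{-C}$. In System I, every singular value $\|\mathbf u\|\|\mathbf v\|$ lies between $\epsilon^{2L}\kappa_0^2$ and $n$. This bounds the condition number.

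*The limiting sign.* In each of $\mathbf u$ and $\mathbf v$, keep only the terms with the lowest power of $\epsilon$, and normalize. This gives

$$\mathbf v^0=k^{-1/2}\sum_{\alpha_4}\mathbf e_{\varnothing,\alpha_3\alpha_4}\otimes\mathbf e_{s,\alpha_4\alpha_1}.$$

If $s=ax$ with $a\in A$, it gives

$$\mathbf u^0=\sum_{\alpha_2}\phi(\alpha_2\mid\alpha_1,\alpha_3)\,\mathbf e_{a,\alpha_1\alpha_2}\otimes\mathbf e_{x,\alpha_2\alpha_3},$$

where

$$\phi(\alpha_2\mid\alpha_1,\alpha_3)=\frac{\kappa(\alpha_1,\alpha_2)\kappa(\alpha_2,\alpha_3)}{\big(\sum_{\beta\in\Gamma}\kappa(\alpha_1,\beta)^2\kappa(\beta,\alpha_3)^2\big)^{1/2}}.$$

If $s$ has no such factorization, then $s$ is a root and $\mathbf u^0$ is supported on $a=\varnothing$, $x=s$.

Let $\mathcal E_1$ be the tensor whose unfolding 1 is $\sum\mathbf u^0(\mathbf v^0)^T$. Property 2 is immediate.

The ratio of the norm of the discarded part to that of the kept part is at most $\epsilon\sqrt k/\kappa_0^2$ for $\mathbf u$, and at most $\epsilon\sqrt c$ for $\mathbf v$. The normalized vector changes by at most twice this ratio. There are at most $n$ terms in the SVD, so property 1 follows.

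Let $\mathcal H_1$ consist of the entries of $\mathcal E_1$ in which $x$ is a root, and put $\mathcal F_1=\mathcal E_1-\mathcal H_1$. Then $\mathcal H_1$ is a sum of at most $(c+1)\rho k^2$ orthonormal terms $\mathbf u^0(\mathbf v^0)^T$. Every nonzero entry of $\mathcal F_1$ has $a\ne\varnothing$, $b=\varnothing$ and $x$ not a root. By property 2, in unfolding 2 it lies in a zero row and a zero column of $\mathcal E_2$. This proves property 3.

*The norm in the other unfolding.* In unfolding 2, the nonzero entries of $\mathcal F_1$ equal $k^{-1/2}\phi(\alpha_2\mid\alpha_1,\alpha_3)$. Such an entry lies in

$$\text{row }(x,\alpha_2\alpha_3;\ \varnothing,\alpha_3\alpha_4)\quad\text{and column }(ax,\alpha_4\alpha_1;\ a,\alpha_1\alpha_2).$$

Both the row and the column determine $(x,\alpha_2,\alpha_4)$, so the matrix is a direct sum over these triples. Each summand consists of at most $c$ copies of $k^{-1/2}\boldsymbol\Phi_{\alpha_2}$ placed side by side, where $(\boldsymbol\Phi_{\alpha_2})_{\alpha_3\alpha_1}=\phi(\alpha_2\mid\alpha_1,\alpha_3)$. The matrix $\boldsymbol\Phi_{\alpha_2}$ is a Kronecker product of $h$ matrices of the same form with $h=1$.

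For $h=1$, put $z=2\alpha_2-\alpha_1-\alpha_3$. Then

$$\kappa(\alpha_1,\alpha_2)\kappa(\alpha_2,\alpha_3)=2^{-(\alpha_1-\alpha_3)^2/2}\,2^{-z^2/2}.$$

Some $\beta\in[64]$ has $|2\beta-\alpha_1-\alpha_3|\le1$. Therefore $\phi\le\min\{1,2^{(1-z^2)/2}\}$. Along a row or a column of $\boldsymbol\Phi_{\alpha_2}$, the integer $z$ takes distinct values. All row and column sums are thus at most

$$3+2\sum_{z\ge2}2^{(1-z^2)/2}<4,$$

and so the spectral norm is at most 4. For general $h$ we conclude that

$$\|\mathcal F_1\|_{2,2}\le\sqrt c\;4^h\,64^{-h/2}=2^{-h}\sqrt c\le w/2.$$

This is property 4. ∎
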